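# The Exact Convergence Region of the Resolvent Method for a System of General Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step resolvent method of Noor, Noor and Al-Said for a system of general variational inclusions with a maximal monotone operator $A$ and strongly monotone Lipschitz operators $T_1,T_2,g,h$. From their constants and the step sizes we form an explicit number $q$. In Hilbert spaces of dimension at least three, the method converges for all operators with these constants if and only if either $q<1$, or $q=1$ and the two constants of $g$ or of $h$ are distinct. In both cases the system has a unique solution, in any dimension. The worst-case error factor is exactly $q^n$ in the first case. In the second case the worst-case error for bounded data has order $n^{-1/\gamma}$, where $\gamma$ is an explicit function of the condition numbers of $g$ and $h$. We also determine, apart from a borderline case, which constants guarantee unique solvability.

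**Keywords:** System of general variational inclusions, resolvent method, necessary and sufficient conditions, sharp convergence rates, Hilbert spaces.

## 1. Introduction

Systems of variational inequalities and inclusions are commonly solved by alternating two projection or resolvent steps; see Verma [13] and Ceng, Wang and Yao [4]. Noor, Noor and Al-Said [8] introduced such a system with two further nonlinear operators $g$ and $h$. Their main result [8, Theorem 4.1] gives strong convergence of a resolvent method, provided that a solution exists, that $g$ and $h$ are close to the identity, and that each half-step is a contraction. They left unique solvability open. Petrot and Balooee [9] later obtained existence, uniqueness and convergence for an extended system under sufficient conditions. For single inclusions containing a composition of operators, recent linear convergence results use monotone pairs (Le, Mazgouri and Théra [7]) or gain matrices (Qu, Wu and Chaffey [10]).

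In this paper we replace the conditions of [8] by a criterion which is sufficient in every Hilbert space and necessary in dimension at least three. We also find the worst-case rate throughout the region of convergence. In the interior of this region, sufficiency follows from the contraction principle with a sharp constant. The main work lies on the boundary, where no contraction factor below one is valid for the class. There the method still converges, at a polynomial rate, unless the constants force both $g$ and $h$ to be multiples of the identity plus a constant.

The reason is that each half-step uses $g$, or $h$, at two places. Ryu, Taylor, Bergeling and Giselsson [12] compute tight contraction factors for methods which use each operator once per step, and they note that their guarantee of tightness is lost otherwise. They also show that pairwise inequalities do not characterize interpolation by monotone Lipschitz operators. We prove a quantitative restriction on how such an operator can behave at two places, and we construct operators for which its exponent is attained.

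Several ideas come from earlier work. The representation of increments by complex numbers is the scaled relative graph of Ryu, Hannah and Yin [11]. Parts (i) and (ii) of Lemma 3.2 are elementary forms of Kovalev's quasisymmetry theorem for $\delta$-monotone maps [6] and of the classical growth estimates for quasiconformal maps [1]. The radial stretchings of that theory suggested Lemma 4.2. The existence argument in Theorem 4.3 is the continuation argument used by Chaffey, Kharitenko, Forni and Sepulchre [5].

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $A:H\to2^H$ be maximal monotone, let $T_1,T_2,g,h:H\to H$, and let $\rho,\eta>0$. The problem of [8] is to find $x^*,y^*\in H$ with

$$
\left.\begin{aligned}
0&\in\rho T_1(y^*)+\rho A(g(x^*))-g(y^*)+g(x^*),\\
0&\in\eta T_2(x^*)+\eta A(h(y^*))+h(y^*)-h(x^*).
\end{aligned}\right\}\tag{1}
$$

Two special cases are of particular interest.

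**I.** When $A$ is the subdifferential of a proper lower semicontinuous convex function, (1) is a system of mixed general variational inequalities.

**II.** When $A$ is the normal cone of a closed convex set and $g=h=I$, it is a system of the kind studied in [4, 13].

**Definition 2.1.** For $0<r\le\mu$, let $\mathcal M(r,\mu)$ be the class of maps $F:H\to H$ such that

$$\langle Fx-Fy,x-y\rangle\ge r\|x-y\|^2,\qquad \|Fx-Fy\|\le\mu\|x-y\|\qquad(x,y\in H).$$

To this class we attach

$$s=\sqrt{\mu^2-r^2},\qquad w=r+is=\mu e^{i\alpha},\qquad D=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge r,\ |\zeta|\le\mu\},$$

where $\alpha=\arccos(r/\mu)\in[0,\pi/2)$, and

$$K=\frac{1+\sin(\alpha/2)}{1-\sin(\alpha/2)}.$$

Every $F\in\mathcal M(r,\mu)$ is bijective, because $I-(r/\mu^2)F$ is a contraction. Its inverse is $1/r$-Lipschitz.

**Definition 2.2.** Fix $\rho,\eta>0$ and $0<r_j\le\mu_j$ for $j=1,\dots,4$. The data of (1) are *admissible* if $A$ is maximal monotone and

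$$T_1\in\mathcal M(r_1,\mu_1),\quad T_2\in\mathcal M(r_2,\mu_2),\quad g\in\mathcal M(r_3,\mu_3),\quad h\in\mathcal M(r_4,\mu_4).$$

Write $s_j,w_j,\alpha_j,D_j,K_j$ for the associated quantities, and put

$$q_1=\frac{|w_3-\rho\bar w_1|}{r_3},\qquad q_2=\frac{|w_4-\eta\bar w_2|}{r_4},\qquad q=q_1q_2.\tag{2}$$

For instance, $r_3^2q_1^2=(r_3-\rho r_1)^2+(s_3+\rho s_1)^2$. When $s_3+s_4>0$, put

$$\gamma=\min_{j\in\{3,4\},\ s_j>0}2(K_j-1)=\min_{j\in\{3,4\},\ s_j>0}\frac{4\sin(\alpha_j/2)}{1-\sin(\alpha_j/2)}.\tag{3}$$

The letters $c,C$, and the constants implied by $O(\cdot)$, denote positive numbers that depend only on the constants of the classes involved and on $\rho,\eta$. They never depend on $H$ or on the operators.

## 3. Iterative algorithms

The resolvent $J_{\rho A}=(I+\rho A)^{-1}$ is everywhere defined and firmly nonexpansive [2], that is,

$$\|J_{\rho A}u-J_{\rho A}v\|^2\le\langle J_{\rho A}u-J_{\rho A}v,u-v\rangle .$$

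For admissible data define

$$S_1=g^{-1}J_{\rho A}(g-\rho T_1),\qquad S_2=h^{-1}J_{\eta A}(h-\eta T_2),\qquad S=S_2S_1.$$

The definition of the resolvent gives the following form of [8, Lemma 3.2].

**Lemma 3.1.** *The pair $(x^*,y^*)$ solves (1) if and only if $y^*=Sy^*$ and $x^*=S_1y^*$.*

We consider Algorithm 3.2 of [8], which reads as follows.

**Algorithm 3.1.** Starting from $y_0\in H$, determine $x_{n+1}$ and $y_{n+1}$ by

$$g(x_{n+1})=J_{\rho A}[g(y_n)-\rho T_1(y_n)],\qquad h(y_{n+1})=J_{\eta A}[h(x_{n+1})-\eta T_2(x_{n+1})].$$

Thus $x_{n+1}=S_1y_n$ and $y_{n+1}=Sy_n$.

To estimate one half-step, we first compare the behavior of an operator on parallel planes. Let $g\in\mathcal M(r,\mu)$ with $s>0$. Identify a two-dimensional subspace of $H$ isometrically with $\mathbb C$, and let $P$ be the orthogonal projection onto it. For $p\in H$, $z\in\mathbb C$ and $R>0$, set

$$f_p(z)=P\big(g(p+z)-g(p)\big)-wz,\qquad u_p(R)=\frac1{2\pi}\int_0^{2\pi}\frac{f_p(Re^{i\theta})}{Re^{i\theta}}\,d\theta .$$

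**Lemma 3.2.** *For all $p,x,y\in H$, $z\ne0$, $R>0$ and $\tau\ge1$:*

*(i) $c|u_p(|z|)|\le|f_p(z)/z|\le C|u_p(|z|)|$;*

*(ii) $\tau^{1/K-1}|u_p(R)|\le|u_p(\tau R)|\le\tau^{K-1}|u_p(R)|$;*

*(iii) $|u_x(R)|\le C\big(|u_y(R)|+\|x-y\|^2/R^2\big)$.*

**Proof.** Every difference quotient $(f_p(z)-f_p(z'))/(z-z')$ lies in $D-w$, and hence in

$$\Gamma=\{v:\operatorname{Re}v\ge0,\ \operatorname{Re}(ve^{-i\alpha})\le0\}.$$

This is a closed sector of opening $\alpha$ with bisector $\omega=e^{i(\alpha-\pi)/2}$. In particular $u_p(R)\in\Gamma$, and

$$\operatorname{Re}(v\bar\omega)\ge\cos(\alpha/2)|v|\qquad(v\in\Gamma).\tag{4}$$

(i) Let $z'=e^{i\theta}z$ with $0<|\theta|\le\pi/2-\alpha$. We have $f_p(z)\in\Gamma z$ and $f_p(z')-f_p(z)\in\Gamma(z'-z)$. If both vectors are nonzero, their angle is at most

$$\pi/2+|\theta|/2+\alpha\le\psi:=3\pi/4+\alpha/2<\pi.$$

Hence $|f_p(z')|\ge\sin\psi\,|f_p(z)|$, which is also clear if one of the vectors vanishes. A bounded number of such steps joins any two points of a circle about $0$. So the values of $|f_p|$ on that circle are comparable. By (4), $|u_p(R)|$ is comparable to the mean of $|f_p(z)/z|$ over $|z|=R$, and (i) follows.

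(ii) Write $u=u_p$, a locally Lipschitz function on $(0,\infty)$. The map

$$zu(|z|)=\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}f_p(e^{i\theta}z)\,d\theta$$

also has its difference quotients in $\Gamma$. Suppose that $u'(R)$ exists, and put $k=Ru'(R)/2$ and $m=u(R)+k$. The difference quotients at $z=R$ in the direction $e^{i\varphi}$ tend to $m+ke^{-2i\varphi}$. Thus $\Gamma$ contains the circle with center $m$ and radius $|k|$. This forces $|k|\le|m|\sin(\alpha/2)$, that is, $|m|+|k|\le K(|m|-|k|)$.

Since $u=m-k$ and $(Ru)'=m+k$, we obtain

$$R\frac{d}{dR}|Ru|^2=2R^2(|m|^2-|k|^2),\qquad K^{-1}|u|^2\le|m|^2-|k|^2\le K|u|^2 .$$

Integration gives (ii).

(iii) Put $\ell=\|x-y\|/R$ and

$$\Delta(\theta)=R^{-1}\big(g(y+2Re^{i\theta})-g(x+Re^{i\theta})\big).$$

Let $\Delta_0\in H$ be the mean of $\Delta$. The mean of $e^{-i\theta}P\Delta(\theta)$ equals $w+v$, where $v=2u_y(2R)-u_x(R)$. The corresponding increment of the argument of $g$, divided by $R$, is $(y-x)/R+e^{i\theta}$. Its mean square norm is $1+\ell^2$.

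Average the two inequalities of Definition 2.1 over $\theta$, using Bessel's inequality in the Lipschitz one. This gives

$$\ell\|\Delta_0\|+\operatorname{Re}(w+v)\ge r,\qquad \|\Delta_0\|^2+|w+v|^2\le\mu^2(1+\ell^2).$$

Therefore

$$\operatorname{Re}v\ge-\ell\|\Delta_0\|,\qquad \operatorname{Re}(ve^{-i\alpha})\le\mu\ell^2/2,\qquad \|\Delta_0\|^2\le\mu^2\ell^2+2\mu|v|.$$

Consider the real-linear functional

$$\Lambda(\zeta)=\operatorname{Re}\zeta-\operatorname{Re}(\zeta e^{-i\alpha})=2\sin(\alpha/2)\operatorname{Re}(\zeta\bar\omega).$$

The preceding bounds give $-\Lambda(v)\le C(\ell^2+\ell|v|^{1/2})$. By (4),

$$\sin\alpha\,|u_x(R)|\le\Lambda(u_x(R))=2\Lambda(u_y(2R))-\Lambda(v)\le C\big(|u_y(2R)|+\ell^2+\ell|v|^{1/2}\big).$$

Now use $|v|\le2|u_y(2R)|+|u_x(R)|$, and absorb the term containing $|u_x(R)|$ by Young's inequality. Finally, (ii) allows us to replace $u_y(2R)$ by $u_y(R)$. □

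**Lemma 3.3.** *Let $g\in\mathcal M(r,\mu)$ and $T\in\mathcal M(r',\mu')$, and let $J:H\to H$ be firmly nonexpansive. Put $\Phi=g^{-1}J(g-T)$ and $M=|w-\overline{w'}|$. Then $\Phi$ is $M/r$-Lipschitz. If $s>0$, then for $t=\|y'-y\|>0$ and $L=\|\Phi y-y\|$,*

$$\|\Phi y'-\Phi y\|\le\frac Mr\left[1-c\Big(\frac{t}{t+L}\Big)^{2(K-1)}\right]t.\tag{5}$$

**Proof.** Replacing every map $F$ by $t^{-1}F(t\,\cdot)$, we may assume that $t=1$. Set $x=\Phi y$ and

$$e=y'-y,\quad a=g(y')-g(y),\quad b=Ty'-Ty,\quad d=a-b,$$
$$p=\Phi y'-x,\qquad v=g(x+p)-g(x).$$

Write $a=a_1e+a_\perp$ and $b=b_1e+b_\perp$ with $a_\perp,b_\perp\perp e$. Then $a_1\ge r$, $b_1\ge r'$, $\|a_\perp\|\le s$ and $\|b_\perp\|\le s'$. Since $M^2=\mu^2+\mu'^2-2rr'+2ss'$,

$$M^2-\|d\|^2\ge(\mu^2-\|a\|^2)+2r'(a_1-r)+2\big(ss'+\langle a_\perp,b_\perp\rangle\big).\tag{6}$$

All three terms on the right are nonnegative. Hence $r\|p\|\le\|v\|\le\|d\|\le M$, which proves the Lipschitz bound.

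Now let $s>0$, so that $M>0$, and write $r\|p\|=M(1-\varepsilon)$. We must show that $\varepsilon\ge c(1+L)^{-2(K-1)}$. We may assume that $\varepsilon$ is smaller than a suitable constant. Firm nonexpansiveness of $J$ and strong monotonicity of $g$ give

$$\|d-v\|^2\le\|d\|^2-\|v\|^2=O(\varepsilon),\qquad \|v-rp\|^2\le\|v\|^2-r^2\|p\|^2=O(\varepsilon).\tag{7}$$

Each term on the right of (6) is also $O(\varepsilon)$. Thus $a_1=r+O(\varepsilon)$ and $\|a_\perp\|=s+O(\varepsilon)$.

Put $e'=a_\perp/\|a_\perp\|$. Identify $\operatorname{span}\{e,e'\}$ with $\mathbb C$ so that $e=1$ and $e'=i$, and use the notation of Lemma 3.2. Then $f_y(1)=O(\varepsilon)$, and so

$$|u_y(1)|\le C\varepsilon.\tag{8}$$

The last term in (6) is at least $2s(s'-|\langle b,e'\rangle|)$. Consequently

$$\|d-Pd\|^2=\|b-Pb\|^2\le s'^2-\langle b,e'\rangle^2=O(\varepsilon).$$

Let $z_0=Pd/r$. By (7), $\|z_0-p\|=O(\sqrt\varepsilon)$, and hence

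$$|z_0|=M/r+O(\sqrt\varepsilon),\qquad f_x(z_0)=(r-w)z_0+O(\sqrt\varepsilon).$$

Since $|r-w|=s>0$, parts (i) and (ii) of Lemma 3.2 give $|u_x(1)|\ge c_1$ for a constant $c_1>0$.

For $R\ge1$, parts (ii) and (iii), together with (8), now yield

$$c_1R^{1/K-1}\le|u_x(R)|\le C\big(\varepsilon R^{K-1}+L^2R^{-2}\big).$$

Equivalently,

$$c_1\le C\big(\varepsilon R^{(1+1/K)(K-1)}+L^2R^{-(1+1/K)}\big).$$

Choose $R$ by $R^{1+1/K}=B(1+L)^2$, where $B=\max\{1,2C/c_1\}$. The second term then contributes at most $c_1/2$. Hence $\varepsilon\ge c(1+L)^{-2(K-1)}$. □

## 4. Main results

We first prove existence, uniqueness and convergence.

**Theorem 4.1.** *Let $H$ be any real Hilbert space and let the data be admissible. Suppose that*

$$q<1,\qquad\text{or}\qquad q=1\ \text{ and }\ s_3+s_4>0.\tag{9}$$

*Then (1) has a unique solution $(x^*,y^*)$, and Algorithm 3.1 converges strongly to it from every $y_0$. Moreover $\|x_{n+1}-x^*\|\le q_1\|y_n-y^*\|$, and*

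$$\|y_n-y^*\|\le q^n\|y_0-y^*\|\qquad\text{if }q<1,\tag{10}$$

$$\|y_n-y^*\|\le\frac{\|y_0-y^*\|+\|x^*-y^*\|}{(1+cn)^{1/\gamma}}\qquad\text{if }q=1.\tag{11}$$

**Proof.** By Lemma 3.3, $S_1$ is $q_1$-Lipschitz and $S_2$ is $q_2$-Lipschitz. If $q<1$, the assertions follow from Lemma 3.1 and the contraction principle.

Let $q=1$, and put $L(y)=\|S_1y-y\|+\|Sy-S_1y\|$. We claim that there is a constant $c_0\in(0,1/2]$ such that, for $t=\|y'-y\|>0$,

$$\|Sy'-Sy\|\le\left[1-c_0\Big(\frac t{t+L(y)}\Big)^\gamma\right]t.\tag{12}$$

If the minimum in (3) is attained at $j=3$, this follows from (5) for $S_1$. Otherwise let $t'=\|S_1y'-S_1y\|\le q_1t$. If $t'\le q_1t/2$, the left side of (12) is at most $t/2$. If $t'>q_1t/2$, then

$$\frac{t'}{t'+L(y)}\ge\min\{1,q_1/2\}\,\frac t{t+L(y)},$$

and (12) follows from (5) for $S_2$ at the pair $S_1y,S_1y'$.

Put $L=L(y_0)$ and $R_0=2^\gamma L/c_0\ge2L$. If $\|y-y_0\|\le L$, then $\|Sy-y_0\|\le2L\le R_0$. If $L<\|y-y_0\|\le R_0$, then (12) gives

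$$\|Sy-y_0\|\le(1-c_02^{-\gamma})R_0+L=R_0.$$

So $S$ maps a closed ball into itself. A nonexpansive self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point [3]. Hence $S$ has a fixed point $y^*$, which is unique by (12). Put $x^*=S_1y^*$.

Let $e_n=\|y_n-y^*\|$ and $\Delta=e_0+\|x^*-y^*\|$. The sequence $e_n$ is nonincreasing, and $e_n+L(y^*)\le2\Delta$. As long as $e_{n+1}>0$, (12) gives

$$e_{n+1}\le e_n\big[1-c_02^{-\gamma}(e_n/\Delta)^\gamma\big].$$

Since $(1-x)^{-\gamma}\ge1+\gamma x$ for $0\le x<1$, it follows that

$$(\Delta/e_{n+1})^\gamma\ge(\Delta/e_n)^\gamma+\gamma c_02^{-\gamma}.$$

Summation proves (11). □

To show that this theorem is sharp, we construct operators with prescribed behavior at two places. The inequalities of Definition 2.1 can be checked along segments, by subdivision or by integrating the corresponding inequalities for the derivative.

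Let $r<\mu$ and $m=(r+\mu)/2$. For $\sigma>0$, call a linear map $B$ *$\sigma$-interior* if $\langle Bz,z\rangle\ge(r+\sigma)\|z\|^2$ for all $z$, and $\|B\|\le\mu-\sigma$.

**Lemma 4.1.** *Let $B_0$ be $\sigma$-interior, and let $B_1$ be either $\sigma$-interior or equal to $rI$. There are $\theta=\theta(r,\mu,\sigma)\in(0,1)$ and $G\in\mathcal M(r,\mu)$ such that*

$$G(z)=B_0z\quad(\|z\|\ge1),\qquad G(z)=B_1z\quad(\|z\|\le\theta).$$

*The map $G$ preserves every subspace that is invariant under both $B_0$ and $B_1$.*

**Proof.** Suppose first that $B_1$ is $\sigma$-interior. For small $\theta$ there is a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le\sigma/(2\mu)$ which equals $1$ on $(-\infty,\log\theta]$ and $0$ on $[0,\infty)$. Put

$$G(z)=B_0z+\chi(\log\|z\|)(B_1-B_0)z .$$

Its derivative differs from a $\sigma$-interior map by an operator of norm at most $\sigma$. Hence $G\in\mathcal M(r,\mu)$.

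If $B_1=rI$, first pass in this way from $B_0$ to $mI$, which is $\sigma$-interior. On the inner ball, use a rescaled copy of $z\mapsto\phi(\|z\|)z/\|z\|$, where

$$\phi(t)=rt+(\mu-r)\max\{t-\tfrac12,0\}\qquad(0\le t\le1).$$

This map equals $mz$ on the unit sphere and $rz$ for $\|z\|\le1/2$. Off the sphere $\|z\|=1/2$, its derivative is self-adjoint with spectrum in $[r,\mu]$. The assertion about subspaces is clear from the formulas. □

For $\dim H\ge3$, write $H=\mathbb C\oplus H'$ and fix a unit vector $\nu\in H'$. For $\zeta\in\mathbb C$ and real $a$, let $\zeta\oplus aI$ denote the map $z+\xi\mapsto\zeta z+a\xi$.

**Lemma 4.2.** *Let $r<\mu$ and $\dim H\ge3$. There are constants $\theta,C>0$ such that, for each $t\in(0,1/2]$, some $g\in\mathcal M(r,\mu)$ has the following properties.*

*(i) For $z\in\mathbb C$ we have $g(z)=\zeta(|z|)z$, where $\operatorname{Im}\zeta>0$. On $[0,t]$, the function $\zeta$ equals a constant $\zeta_0$ with $|\zeta_0-w|\le Ct^{2(K-1)}$.*

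*(ii) We have $g(\nu+\mathbb C)=g(\nu)+\mathbb C$, and $g(\nu+z)=g(\nu)+rz$ for $z\in\mathbb C$ with $|z|\le\theta t$.*

**Proof.** *Step 1: two radial profiles.* Put

$$\beta=K-1,\qquad \beta'=\beta/K\in(0,1),\qquad N=t^{-(K-1)/(K+1)}.$$

Then $N>1$ and $N^{-2}=(t/N)^{\beta'}$. For $R>0$ define

$$\delta(R)=\min\Big\{1,\max\{(R/N)^{\beta'},(t/R)^{\beta'}\}\Big\},\qquad E(R)=\int_R^\infty(1-\delta(x))\frac{dx}x .$$

The function $E$ is $C^1$, is constant on $(0,t]$, and vanishes on $[N,\infty)$. It satisfies $E(R)\le\log(N/R)$ for $R\le N$, and $E(t)\ge\log(N/t)-2/\beta'$.

For a small constant $\kappa>0$, to be chosen in terms of $r,\mu$ only, let

$$u_0=\kappa N^{-2}e^{-\beta E},\qquad u_1=\kappa N^{-2}e^{\beta'E}.$$

These functions and $\delta$ are extended to $R=0$ by continuity. On $[t,N]$ we have $u_1(R)\le\kappa(t/R)^{\beta'}$. On $(0,N]$ we have $R^2u_1(R)\le\kappa(R/N)^{2-\beta'}\le\kappa(R/N)^{\beta'}$. Therefore

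$$u_0\le u_1\le\kappa\delta\ \text{ everywhere},\qquad R^2u_1\le\kappa\delta\ \text{ for }R\le N,\qquad u_0=u_1\ \text{ for }R\ge N.\tag{13}$$

The lower bound for $E(t)$ gives

$$u_1(t)\ge\kappa e^{-2},\qquad u_0(t)\le\kappa e^{2K}(t/N)^{\beta+\beta'}=\kappa e^{2K}t^{2(K-1)}.\tag{14}$$

*Step 2: interpolation between the profiles.* Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le3$ which equals $0$ for $\tau\le0$ and $1$ for $\tau\ge1/2$. Set

$$u(R,\tau)=\Big((1-\chi(\tau))\sqrt{u_0(R)}+\chi(\tau)\sqrt{u_1(R)}\Big)^2.$$

The logarithmic derivative $k=Ru_R/u$ is a convex combination of those of $u_0$ and $u_1$. With (13), this gives

$$-\beta'(1-\delta)\le k\le\beta(1-\delta),\qquad u\le\kappa\delta,\qquad (Ru_\tau)^2\le36\kappa u\delta.\tag{15}$$

With $\omega=e^{i(\alpha-\pi)/2}$ as before, define the $C^1$ map

$$g(z+\xi)=\big(w+\omega\,u(|z|,\langle\xi,\nu\rangle)\big)z+m\xi\qquad(z\in\mathbb C,\ \xi\in H').$$

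*Step 3: membership in $\mathcal M(r,\mu)$.* At a point with planar component $z$, where $|z|=R$, the derivative in the direction $X=e+\xi\in\mathbb C\oplus H'$ is

$$g'X=(w+\omega v)e+\omega u_\tau z\langle\xi,\nu\rangle+m\xi .$$

Here $v$ lies on the circle with diameter $[u,(1+k)u]$, by the computation in Lemma 3.2(ii). This circle lies in the sector $|\arg v|\le\alpha/2$. Indeed, by (15) its signed distance from each boundary line is

$$u\Big((1+\tfrac k2)\sin\tfrac\alpha2-\tfrac{|k|}2\Big)=\frac{u\min\{\beta-k,\ K(k+\beta')\}}{K+1}\ge u\delta\sin\tfrac\alpha2=:\sigma_0.$$

Hence $\operatorname{Re}(\omega v)\ge\sigma_0$, $\operatorname{Re}(\omega ve^{-i\alpha})\le-\sigma_0$ and $|v|\le Ku$. If $K^2\kappa\le\mu\sin(\alpha/2)$, it follows that

$$\operatorname{Re}(w+\omega v)\ge r+\sigma_0,\qquad |w+\omega v|^2\le\mu^2-2\mu\sigma_0+K^2u^2\le\mu^2-\mu\sigma_0.\tag{16}$$

Writing $b=R|u_\tau|$, we obtain

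$$\langle g'X,X\rangle-r\|X\|^2\ge\sigma_0|e|^2-b|e|\|\xi\|+(m-r)\|\xi\|^2,$$

$$\mu^2\|X\|^2-\|g'X\|^2\ge\mu\sigma_0|e|^2-2\mu b|e|\|\xi\|+(\mu^2-m^2-b^2)\|\xi\|^2 .$$

By (15), $b^2\le36\kappa\sigma_0/\sin(\alpha/2)$ and $\sigma_0\le\kappa$. So both quadratic forms are nonnegative when $\kappa$ is small enough in terms of $r,\mu$. Thus $g\in\mathcal M(r,\mu)$. We also take $\kappa<s$. Then (i) holds with $\zeta=w+\omega u_0$, by (13) and (14).

*Step 4: modification near $\nu$.* On the closed ball of radius $t$ about $\nu$, the map $g$ equals the linear map $B_0=(w+\omega u_1(t))\oplus mI$. By (14) and (16), $B_0$ is $\sigma$-interior with $\sigma$ independent of $t$. Take $G$ from Lemma 4.1 with $B_1=rI$, and replace $g$ on this ball by

$$g(\nu)+tG\big((\cdot-\nu)/t\big).$$

The new map belongs to $\mathcal M(r,\mu)$ and is unchanged on $\mathbb C$. It maps $\nu+\mathbb C$ into $g(\nu)+\mathbb C$. The induced planar map is strongly monotone and Lipschitz, and hence onto. This proves (ii). □

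**Theorem 4.2.** *Let $\dim H\ge3$, and fix the constants of Definition 2.2.*

*(a) If $q<1$, then for each $n\ge1$ the factor $q^n$ in (10) is the smallest one valid for all admissible data.*

*(b) If $q=1$ and $s_3+s_4>0$, then for each $n\ge1$ there are admissible data and a starting point such that*

$$\|x^*-y^*\|=1,\qquad\|y_0-y^*\|\le1,\qquad\|y_n-y^*\|\ge c\,n^{-1/\gamma}.$$

*(c) If (9) fails, there are admissible data, a solution $(x^*,y^*)$, and starting points arbitrarily close to $y^*$ for which $y_n$ does not converge to $y^*$.*

*In particular, (9) is necessary and sufficient for the conclusion of [8, Theorem 4.1] to hold for all admissible data.*

**Proof.** Fix $t\in(0,1/2]$. Take $g,\zeta$ from Lemma 4.2 for $(r_3,\mu_3)$, and $\tilde g,\tilde\zeta$ for $(r_4,\mu_4)$. If $s_3=0$, use $g=r_3I$ and $\zeta\equiv r_3$ instead, and similarly if $s_4=0$. Put

$$h(X)=-\tilde g(\nu-X),\qquad A=0.$$

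For $j=1,2$, let $T_j$ be affine with linear part $\bar w_j\oplus r_jI$. Choose the constant terms so that

$$\rho T_1(0)=g(0)-g(\nu),\qquad \eta T_2(\nu)=h(\nu)-h(0).$$

These data are admissible, and $(x^*,y^*)=(\nu,0)$ solves (1).

Start at $y_0\in\mathbb C$. By Lemma 4.2, $y_n\in\mathbb C$ and $x_{n+1}=\nu+z_n$ with $z_n\in\mathbb C$, where

$$
\begin{aligned}
g(\nu+z_n)-g(\nu)&=\big(\zeta(|y_n|)-\rho\bar w_1\big)y_n,\\
h(y_{n+1})-h(0)&=\big(\tilde\zeta(|z_n|)-\eta\bar w_2\big)z_n.
\end{aligned}\tag{17}
$$

Hence there is a constant $\theta_1\in(0,1]$, independent of $t$, such that

$$y_{n+1}=\lambda_ty_n\quad\text{whenever }|y_n|\le\theta_1t,\qquad \lambda_t=\frac{(\zeta_0-\rho\bar w_1)(\tilde\zeta_0-\eta\bar w_2)}{r_3r_4}.\tag{18}$$

Since $S$ is $q$-Lipschitz, $|\lambda_t|\le q$. If $s_3=s_4=0$, then $|\lambda_t|=q$. Otherwise Lemma 4.2(i) gives $|\lambda_t|\ge q-Ct^\gamma$.

(a) Take $|y_0|=\theta_1t$. Then $|y_n|=|\lambda_t|^n|y_0|$ for all $n$. Let $t\to0$.

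(b) Take $t=c_1n^{-1/\gamma}$, where $0<c_1\le1/2$ and $Cc_1^\gamma\le1/2$. With $|y_0|=\theta_1t$, (18) gives

$$|y_n|\ge\theta_1t\Big(1-\frac1{2n}\Big)^n\ge\frac{\theta_1c_1}2\,n^{-1/\gamma}.$$

(c) We can choose $t$ with $|\lambda_t|\ge1$. The first multiplier in (17) never vanishes: it has positive imaginary part if $s_3>0$, and modulus $r_3q_1>0$ if $s_3=0$. The same argument applies to the second multiplier. Thus $y_0\ne0$ implies $y_n\neq0$ for all $n$. By (18), $|y_{n+1}|\ge|y_n|$ whenever $|y_n|\le\theta_1t$. Hence $y_n\not\to0$. □

The system may have a unique solution even when (9) fails. To describe this, let $\mathbb B=\{j\in\mathbb C:|j|^2\le\operatorname{Re}j\}$ and

$$\Sigma_1=\Big\{\frac{j(a-\rho b)}{a'}:j\in\mathbb B,\ a,a'\in D_3,\ b\in D_1\Big\}.$$

Define $\Sigma_2$ in the same way from $\eta,D_4,D_2$. These sets are compact, invariant under conjugation, and star-shaped about $0$. Put

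$$\lambda=\max\{\zeta_1\zeta_2:\zeta_1\in\Sigma_1,\ \zeta_2\in\Sigma_2,\ \zeta_1\zeta_2\in\mathbb R\}.$$

Inequality (6) shows that $0\le\lambda\le q$.

**Theorem 4.3.** *If $\lambda<1$, then (1) has a unique solution for all admissible data, in any real Hilbert space. If $\lambda>1$ and $\dim H\ge2$, then (1) has infinitely many solutions for some admissible data.*

**Proof.** Let $d=y'-y$, and suppose that $p=S_1y'-S_1y\ne0$. We first show that

$$\frac{\|p\|}{\|d\|}e^{i\angle(d,p)}\in\Sigma_1.\tag{19}$$

Let $f$ be the increment of $g-\rho T_1$ from $y$ to $y'$, and let $v=g(S_1y')-g(S_1y)$. Both are nonzero. Project the increments of $g$ and $T_1$ onto the span of $d$ and $f$. This gives $a\in D_3$ and $b\in D_1$ with

$$a-\rho b=(\|f\|/\|d\|)e^{i\angle(d,f)}.$$

Furthermore,

$$j=\frac{\|v\|}{\|f\|}e^{i\varphi}\in\mathbb B\quad\text{if }|\varphi|\le\angle(f,v),\qquad a'=\frac{\|v\|}{\|p\|}e^{i\varphi'}\in D_3\quad\text{if }|\varphi'|\le\angle(v,p).$$

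By the triangle inequality for angles, we can arrange that $\varphi-\varphi'=\angle(d,p)-\angle(d,f)$. This proves (19). The same statement holds for $S_2$ and $\Sigma_2$.

Let $\lambda<1$. We claim that, for some $\varepsilon>0$,

$$\|(I-\tau S)y'-(I-\tau S)y\|\ge\varepsilon\|y'-y\|\qquad(y,y'\in H,\ 0\le\tau\le1).\tag{20}$$

Otherwise there are $\tau_n\in[0,1]$ and increments $d_n\neq0$, with corresponding increments $p_n$ of $S_1$ and $d_n'$ of $S$, such that $\|d_n-\tau_nd_n'\|/\|d_n\|\to0$. For large $n$, the vectors $p_n,d'_n$ are nonzero. By (19), the numbers

$$\tau_n\frac{\|d_n'\|}{\|d_n\|}\exp\big(i\angle(d_n,p_n)-i\angle(p_n,d_n')\big)$$

belong to $\Sigma_1\Sigma_2$. They tend to $1$, which contradicts $\lambda<1$.

Suppose that $I-\tau S$ is bijective and $|\tau'-\tau|q<\varepsilon$. For every $z\in H$, (20) shows that

$$y\mapsto(I-\tau S)^{-1}\big(z+(\tau'-\tau)Sy\big)$$

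is a contraction. Hence $I-\tau'S$ is bijective. Finitely many such steps lead from $\tau=0$ to $\tau=1$, and Lemma 3.1 gives the first assertion.

Now let $\lambda>1$. In a representation of $\lambda$, multiply both factors from $\mathbb B$ by $\lambda^{-1/2}$. We obtain

$$\frac{j_1(a_3-\rho b_1)}{a_3'}\cdot\frac{j_2(a_4-\eta b_2)}{a_4'}=1,\tag{21}$$

with $j_1,j_2$ in the interior of $\mathbb B$. After a small perturbation, compensated by $j_1$, we may assume that $a_l,a_l'$ are interior points of $D_l$ whenever $s_l>0$, for $l=3,4$.

Write $H=\mathbb C\oplus H'$, where now $H'$ may be zero, and choose $x^*,y^*$ at distance $2$. By Lemma 4.1 there are admissible $g,h$, affine near these points, whose linear parts act on $\mathbb C$ as follows:

- $g$ acts as $a_3$ near $y^*$ and as $a_3'$ near $x^*$;
- $h$ acts as $a_4$ near $x^*$ and as $a_4'$ near $y^*$.

If $s_l=0$, the required operator is simply $r_lI$. Add a constant to $h$ so that $\|g(x^*)-h(y^*)\|=2$.

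We have $\operatorname{Re}(1/j_l)>1$ for $l=1,2$. So Lemma 4.1, with $r$ small and $\mu$ large, gives a strongly monotone Lipschitz map $A$ which is affine near $g(x^*)$ and near $h(y^*)$. Its linear parts there act on $\mathbb C$ as $(1/j_1-1)/\rho$ and $(1/j_2-1)/\eta$, respectively. Being continuous and monotone, $A$ is maximal monotone.

Finally, let $T_l$ be affine with linear part $b_l\oplus r_lI$, with constant terms chosen so that $(x^*,y^*)$ solves (1). By (21), the pair

$$\Big(x^*+\frac{j_1(a_3-\rho b_1)}{a_3'}z,\ \ y^*+z\Big)$$

also solves (1) for every sufficiently small $z\in\mathbb C$. □

**Remark 4.1.** In our notation, conditions (17) and (18) of [8] are

$$2|1-w_3|+|1-\rho\bar w_1|<1,\qquad 2|1-w_4|+|1-\eta\bar w_2|<1.$$

Since $r_j\ge1-|1-w_j|$, they imply that $q_1<1$ and $q_2<1$. Thus Theorem 4.1 contains the main theorem of [8] and removes its existence assumption. Those conditions also force $\mu_3/r_3<2/\sqrt3$ and $\mu_4/r_4<2/\sqrt3$. Condition (9) allows either condition number to be arbitrarily large, provided that the other half-step compensates.

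**Remark 4.2.** Let $r_1=\dots=r_4=1$, $\mu_3=2$ and $\mu_1=\mu_2=\mu_4=1$. Take $\rho=1$ and $\eta=1-1/\sqrt3$. Then $q_1=\sqrt3$, $q=1$ and $\gamma=4$. In dimension at least three, the worst-case error over $\|x^*-y^*\|\le1$ and $\|y_0-y^*\|\le1$ therefore has order exactly $n^{-1/4}$. The examples in Theorem 4.2 have $A=0$, so that theorem also applies to case I of Section 2.

**Remark 4.3.** If $\mu_j=r_j$ for all $j$, put $Q=(1-\rho r_1/r_3)(1-\eta r_2/r_4)$. Then $q=|Q|$ and $\lambda=\max\{Q,0\}$. So unique solvability can hold for arbitrarily large $q$. Theorem 4.3 answers the question in [8, Remark 3.1], for the classes considered there, except when $\lambda=1$. We do not decide that borderline case unless (9) holds.

**Conclusion.** For admissible data, condition (9) guarantees a unique solution of (1) and strong convergence of the resolvent method. In dimension at least three, the condition cannot be weakened in terms of the given constants, and neither the factor $q^n$ nor the critical exponent $1/\gamma$ can be improved. We have not determined the optimal critical rate in the plane. The data in Theorem 4.2(b) depend on $n$, so a particular problem may converge faster than the worst-case rate.

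## References

1. K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.

2. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

3. F. E. Browder, Fixed-point theorems for noncompact mappings in Hilbert space, Proc. Nat. Acad. Sci. USA **53** (1965), 1272–1276.

4. L.-C. Ceng, C.-Y. Wang and J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. **67** (2008), 375–390.

5. T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre, A homotopy theorem for incremental stability, arXiv:2412.01580.

6. L. V. Kovalev, Quasiconformal geometry of monotone mappings, J. London Math. Soc. **75** (2007), 391–408.

7. B. K. Le, Z. Mazgouri and M. Théra, Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem, arXiv:2609.27974.

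8. M. A. Noor, K. I. Noor and E. Al-Said, On a system of general variational inclusions, Adv. Model. Optim. **13** (2011), no. 2.

9. N. Petrot and J. Balooee, Algorithms for solving system of extended general variational inclusions and fixed points problems, Abstr. Appl. Anal. **2012** (2012), Article ID 569592.

10. H. Qu, Y. Wu and T. Chaffey, Splitting compositions of monotone operators, arXiv:2610.39480.

11. E. K. Ryu, R. Hannah and W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. **194** (2022), 569–619.

12. E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. **30** (2020), 2251–2271.

13. R. U. Verma, Generalized system for relaxed cocoercive variational inequalities and projection methods, J. Optim. Theory Appl. **121** (2004), 203–210.
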